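# Per-Rating Differential Privacy within Polylogarithmic Factors of the Sampling Error

Claude

*Autonomous unpublished manuscript*

## A Polynomial-Time Mechanism for Constant-Degree Queries

### ABSTRACT

Covariances, user–user similarities and neighborhood scores are low-degree polynomials in the indicator variables of individual ratings. We show that, under $(\epsilon,\delta)$-differential privacy for single ratings, all such statistics can be released with nearly the accuracy that the data support.

For every constant $w$, we give a mechanism that answers $M$ adaptively chosen real polynomials of degree at most $w$. Its error on each query is at most $(\log(NM/\epsilon\delta)/\epsilon)^{C_w}$ times the standard deviation of estimating that query from a random half of the data. Here $N$ is the number of possible records, and the time per query is polynomial in $N$. Nothing is assumed about the data or the signs of the coefficients.

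In particular, every entry of the item covariance matrix and of the user Gram matrix is released with error $\tilde O(\sqrt W)$, where $W$ is the number of terms in that entry. For constant $\epsilon$ this is optimal up to the polylogarithmic factor. The results are asymptotic, and they do not extend to per-user privacy.

**Keywords:** differential privacy, recommender systems, query release

## 1. MOTIVATION

McSherry and Mironov [17] made a recommender system private by measuring its item–item covariance matrix with noise and treating prediction as post-processing. They found that the damage shrinks as data accumulate. Their work suggests a sharper question: does privacy cost a statistic much more than its own sampling error?

With their mechanism, it can. A rating by a user with $k$ ratings enters about $k$ entries of the matrix. One must either add noise of order $\sqrt k$ to every entry or discount prolific users accordingly. An entry supported by $W$ co-raters has sampling error of order $\sqrt W$, and in sparse data $W$ can be far smaller than $k$. For a related reason, they dismiss the user–user Gram matrix as unusable.

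Two features make the question hard.

**Nonlinearity.** Mechanisms for large workloads usually learn a model of the data by multiplicative weights. For nonlinear queries the standard model is a distribution over whole data sets, which takes exponential time to maintain.

**Cancellation.** Centered ratings have both signs. A statistic can be far more stable than its positive and negative parts, so the two parts cannot be answered separately.

### 1.1 Contributions

We answer the question for every statistic of constant degree, under per-rating $(\epsilon,\delta)$-privacy. One polynomial-time interactive mechanism answers each query to within a polylogarithmic factor of that query's sampling error on the actual data set (Theorem 1). The error has no polynomial dependence on the number of queries, the size of the data, or the activity of any user.

The proof is a private *degree reduction*. It replaces a polynomial by one of lower degree, changing its value and its sampling error by at most a polylogarithmic multiple of that sampling error.

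The exponent $C_w$ is large even for $w=2$, and we make no claim of practicality.

### 1.2 Related Work

For linear queries, private multiplicative weights [12] has error about the square root of the size of the whole data set. The closest result to ours is PREM [10]. It answers a fixed family of nonnegative linear queries with relative error $\alpha$ and additive error $\tilde O(1/\alpha\epsilon)$. Recent work on online workloads [18, 19] and synthetic graphs [8] also concerns queries that are linear in the protected records.

A single nonlinear query can be answered with error adapted to the data [4, 20]. For many join queries, the known bounds grow polynomially with the number of queries [5] or with the size of the entire join [11]. Arbitrary low-sensitivity queries can be answered in exponential time [14]. To our knowledge, no earlier polynomial-time mechanism attains our bound even for co-rating counts.

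Later work on private recommendation, such as [22], mostly protects whole users and assumes low-rank structure. Our guarantee is impossible at that level of protection, even for item counts, by the fingerprinting bound of [1].

We borrow several ideas. Charging only the records involved in unexpected test outcomes comes from [2, 15] and is central to PREM. A weighted version appears in [18]. Our forecaster follows the principle of defensive forecasting [21], and doubles its stakes as in [9]. Centering is an approximate Hoeffding projection [13], and the scale is chosen by Lepski's method [16]. We prove everything that we use.

## 2. RECOMMENDATION STATISTICS

Let $U$ be a set of $N\ge2$ possible records, such as triples (user, item, score). A data set is a subset $A\subseteq U$. Each $e\in U$ has a variable $X_e$, and $X_m=\prod_{e\in m}X_e$. A *query* is a real multilinear polynomial $q=\sum_m q_mX_m$. Its value and derivatives are

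$$q(A)=\sum_{m\subseteq A}q_m,\qquad \partial_Bq=\sum_{m\supseteq B}q_mX_{m\setminus B}.$$

Adding or removing $e$ changes the value by $\pm\partial_eq(A)$.

Let $\psi(u,i,a)\in[-1,1]$ be a public encoding of score $a$, for example after centering by previously released averages and clamping. Put $\rho_{ui}=\sum_a\psi(u,i,a)X_{uia}$ and $\chi_{ui}=\sum_aX_{uia}$. Then

$$\mathrm{Cov}_{ij}=\sum_u\rho_{ui}\rho_{uj},\qquad \mathrm{Wgt}_{ij}=\sum_u\chi_{ui}\chi_{uj},\qquad \mathrm{Gram}_{uv}=\sum_i\rho_{ui}\rho_{vi}$$

are quadratic. The neighborhood score $\sum_{j\ne i}\mathrm{Cov}_{ij}\rho_{uj}$ is cubic, after reducing by $X_e^2=X_e$.

### 2.1 A Non-Private Benchmark

Keep each record of $A$ independently with probability $1/2$, and weight each surviving monomial $m$ by $2^{|m|}$. With independent uniform signs $\xi_e$, this estimator is

$$\sum_{m\subseteq A}q_m\prod_{e\in m}(1+\xi_e)=\sum_{B\subseteq A}\partial_Bq(A)\prod_{e\in B}\xi_e .$$

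It is unbiased, and its variance is

$$\|q\|_A^2=\sum_{\emptyset\ne B\subseteq A}\partial_Bq(A)^2 .$$

We call $\|q\|_A$ the *sampling error* of $q$.

## 3. DIFFERENTIAL PRIVACY

Two data sets are *adjacent* if one is the other with a single record added.

**DEFINITION 1** [6]. *An interactive mechanism is $(\epsilon,\delta)$-differentially private if, for every analyst, all adjacent $A,A'$ and every set $S$ of transcripts, $\Pr_A[S]\le e^\epsilon\Pr_{A'}[S]+\delta$.*

It suffices to consider deterministic analysts. We measure time in operations on real numbers.

**THEOREM 1.** *For every $w\ge1$ there is a constant $C_w$ with the following property. For all $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $M\ge1$, there is an $(\epsilon,\delta)$-differentially private mechanism that answers $M$ adaptively chosen queries of degree at most $w$. On every $A\subseteq U$, with probability at least $1-\delta$, all its answers satisfy*

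$$|\hat q-q(A)|\le\Big(\frac{\log_2(NM/\epsilon\delta)}{\epsilon}\Big)^{C_w}\|q\|_A .$$

*Each query takes time $(N\log_2(M/\delta)/\epsilon)^{C_w}$.*

### 3.1 Noisy Tests

The mechanism touches the data in only one way. A *test* of a polynomial $r$, with positive parameters $\theta,V,\tau$, returns $\sigma\in\{-1,0,1\}$ with probability proportional to

$$\exp\big(\theta\sigma r(A)-\theta(V+\tau)|\sigma|\big).$$

A nonzero outcome is an *alarm*. The test is *faithful* if either $\sigma\neq0$ and $\sigma r(A)\ge V$, or $\sigma=0$ and $|r(A)|\le V+2\tau$.

**LEMMA 2.** *A test is unfaithful with probability at most $3e^{-\theta\tau}$. Let $A'$ differ from $A$ in $e$, and put $\xi=\theta(r(A')-r(A))$ and $Z=\ln(\Pr_A[\sigma]/\Pr_{A'}[\sigma])$. If $\mu\ge1$ and $\mu|\xi|\le1/4$, then*

$$\mathbf E_A\exp(\mu Z-3\mu^2\xi^2\sigma^2)\le1 .$$

PROOF. Each unfaithful outcome has at most $e^{-\theta\tau}$ times the weight of some other outcome. This gives the first claim.

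Let $\bar\sigma=\mathbf E_A\sigma$, $p=\mathbf E_A\sigma^2$ and $y=\mu\xi$. Then

$$Z=-\xi\sigma+\ln\mathbf E_Ae^{\xi\sigma}\le-\xi\sigma+\xi\bar\sigma+\xi^2p .$$

For $|x|\le1/4$ we have $e^{-x-3x^2}\le1-x-x^2$. So the expectation is at most

$$e^{y\bar\sigma+\mu\xi^2p}\,(1-y\bar\sigma-y^2p)\le e^{(\mu-\mu^2)\xi^2p}\le1.\qquad\square$$

## 4. ALGORITHM AND ANALYSIS

We build mechanisms $\mathcal O_0,\mathcal O_1,\dots,\mathcal O_w$ by induction on the degree. $\mathcal O_0$ returns the value of a constant query. Each $\mathcal O_w$ uses a single running instance of $\mathcal O_{w-1}$.

**Forecasting.** In each monomial of top degree we replace one variable by a public number. This gives a forecast of lower degree. We test the difference between the query and its forecast, and learn from each alarm.

**Repairing.** The difference can be tested cheaply only if its derivatives are small. Derivatives have lower degree, so $\mathcal O_{w-1}$ can check them. A large derivative exposes a known mistake in the forecast, which we correct without a test.

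**Accounting.** A ledger tracks each record's involvement in alarms. Monomials containing heavily involved sets move to a new level with a fresh forecaster. The number of records of $A$ that the forecaster must learn falls geometrically with the level.

### 4.1 Notation

Let $H=\lceil\gamma\log_2(NM/\epsilon\delta)\rceil$ and $\lambda=H/\epsilon$. We write $x\lesssim y$ for $x\le\lambda^{O(1)}y$, and $x\asymp y$ when this holds in both directions. All implicit exponents depend only on $w$. The constant $\gamma$ is chosen last, so that each quantity of the form $M(N\lambda)^{O(1)}/\delta$ below is at most $2^{H/4}$.

We drop the subscript $A$ and define

$$\mathcal E(f)=f(A)^2+\|f\|^2,\qquad F(c)=\sum_{m\subseteq A}c_m^2 ,$$

using $F$ only for homogeneous $c$. Both $\sqrt{\mathcal E}$ and $\|\cdot\|$ are seminorms that depend only on the coefficients of monomials inside $A$. For any $B\subseteq U$,

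$$\mathcal E(\partial_Bf)=\sum_{C\supseteq B,\ C\setminus B\subseteq A}\partial_Cf(A)^2 .$$

In particular, $\mathcal E(\partial_Bf)\le\mathcal E(f)$ when $B\subseteq A$. Sets that index derivatives always have size at most $w$.

Sections 4.2–4.5 are deterministic, and **assume that every test so far has been faithful**. The induction hypothesis is that $\mathcal O_{w-1}$ then answers each $f$ of degree less than $w$ with error at most $P\|f\|$, where $P=\lambda^{O(1)}$. To *ask for* $f$ is to submit it to $\mathcal O_{w-1}$. Constant polynomials, including zero, are answered exactly.

### 4.2 Measurements of Lower Degree

**LEMMA 3.** *Let $v$ have nonnegative coefficients and degree at most $w$. Let $\Delta$ be the largest $\partial_Bv(A)$ over nonempty $B\subseteq A$, or zero if $A$ is empty.*

*(a) $\|v\|^2\le2^w\Delta\,v(A)$ and $\Delta\le v(A)$.*

*(b) If $\deg v<w$, its answer $\hat v$ satisfies $\hat v\lesssim v(A)$ and $v(A)\le2\hat v+2^wP^2\Delta$.*

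*(c) If the answers for $\partial_Dv$ are at most $t>0$ for all nonempty $D\subseteq U$, then $\partial_Dv(A)\lesssim t$ for all such $D$. If also $\deg v<w$ and $\hat v\le t$, then $v(A)\lesssim t$.*

PROOF. Part (a) follows from $\sum_{B\subseteq A}\partial_Bv(A)\le2^wv(A)$ and nonnegativity. By (a), the error of $\hat v$ is at most $P\sqrt{2^w\Delta v(A)}$. This is at most $2^{w/2}Pv(A)$, and also at most $v(A)/2+2^{w-1}P^2\Delta$, which gives (b). For (c), apply (b) to $\partial_Dv$ by downward induction on $|D|$. $\square$

Given $f$ of degree at most $w$, ask for every $\partial_Cf$ with $C\ne\emptyset$, and call the answers $\hat d_C$. The *profile* of $f$ is $v=\sum_C\hat d_C^{\,2}X_C$. If $\deg f<w$, the *full profile* also includes the term $C=\emptyset$.

Fix $B\subseteq U$. Consider the sets $C\supseteq B$ of size $j$ with $C\setminus B\subseteq A$. Let $S_j$, $\hat S_j$ and $\mathrm{Err}_j$ be the sums over these sets of $\partial_Cf(A)^2$, $\hat d_C^{\,2}$ and $(\hat d_C-\partial_Cf(A))^2$ respectively.

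**LEMMA 4.** *We have $\mathrm{Err}_j\lesssim\sum_{i>j}S_i$ and $\sum_{i\ge j}S_i\asymp\sum_{i\ge j}\hat S_i$. Hence $\partial_Bv(A)\asymp\mathcal E(\partial_Bf)$ for $B\neq\emptyset$. Also $v(A)\asymp\|f\|^2$ for the profile, and $v(A)\asymp\mathcal E(f)$ for the full profile.*

PROOF. The squared error of $\hat d_C$ is at most $P^2\sum\partial_{C'}f(A)^2$, summed over $C'\supsetneq C$ with $C'\setminus C\subseteq A$. Each $C'$ arises from at most $2^w$ sets $C$, which bounds $\mathrm{Err}_j$. Now use $S_j\le2\hat S_j+2\mathrm{Err}_j$ and $\hat S_j\le2S_j+2\mathrm{Err}_j$, with downward induction on $j$. $\square$

To *center* a homogeneous polynomial $c$ of degree $w-1$, start with $h=c$. For $j=w-2,\dots,0$ and each $C$ of size $j$, ask for $\partial_Ch$ and subtract the answer times $X_C$ from $h$.

**LEMMA 5.** *The result $h$ differs from $c$ only in degrees below $w-1$, and $\mathcal E(h)\lesssim F(c)$. Every monomial of $h$ is a subset of a monomial of $c$.*

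PROOF. Subtracting a multiple of $X_C$ changes no other derivative of order at least $|C|$. So at the end, $|\partial_Ch(A)|\le P\|\partial_Ch\|$ whenever $|C|<w-1$. Define $S_j$ for $h$ with $B=\emptyset$. Then $S_j\lesssim\sum_{i>j}S_i$ for $j<w-1$, and $S_{w-1}=F(c)$. Finally, if $C$ lies in no monomial of $c$, its derivative is zero and nothing is subtracted. $\square$

### 4.3 The Forecaster

A *family* $h=(h_e)_{e\in U}$ consists of polynomials $h_e=\sum_mh_{e,m}X_m$ of degree less than $w$, where $h_e$ does not involve $X_e$. The forecaster maintains public numbers $x_{e,m}$. They define the *residual*

$$\mathrm{res}(h)=\sum_e\sum_mh_{e,m}\,(X_e-x_{e,m})\,X_m ,$$

which is linear in $h$. The forecaster receives a sequence of families $y_1,y_2,\dots$, called *updates*, and revises its numbers after each. The *profit* of $y_s$ is $\mathrm{res}(y_s)(A)$, computed with the numbers in force just before $y_s$ arrives.

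**THEOREM 6.** *Given $L=\lambda^{O(1)}$, there is a forecaster with the following property. It accesses the data only through $\mathcal O_{w-1}$, and uses $(N\lambda)^{O(1)}$ queries and operations per update. Suppose that there are at most $2^H$ updates, that all profits are nonnegative, and that $\sum_s\mathcal E(y_{s,e})\le L$ for every $e\in U$. Let $n$ be the number of $e\in A$ for which this sum is nonzero. Then the total profit is $\lesssim1+n$.*

The forecaster pools the wagers of many bettors. Each bettor can lose very little, and grows exponentially rich if the polynomials it watches drift in a consistent direction.

PROOF. For each $e\in U$ and each $C\subseteq U\setminus\{e\}$ with $|C|<w$, there is a bettor that watches $z_s=\partial_Cy_{s,e}$. There are at most $N^w$ bettors. Set

$$\Gamma=16\cdot2^wH^2P^2,\qquad R=2\Gamma^wL,\qquad a_j=2-j/H .$$

Each bettor works in *phases*. Its stake $\beta$ is $1/(RN^w)$ in the first phase and doubles at each new phase.

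*Wagers.* Number the steps from the start of the current phase. For a dyadic interval $I\subseteq[1,2^H]$ and a set $B$, let $Z_{I,B}=\sum_{s\in I}\partial_Bz_s(A)$. When $I$ is complete, ask for $\sum_{s\in I}\partial_Bz_s$ and call the answer $\hat Z_{I,B}$. At step $s$, put

$$t_B=\sum_I2a_{j+1}\hat Z_{I,B}.$$

The sum is over the dyadic intervals $I$ that are left children and whose right sibling contains $s$, and $2^j$ is the length of $I$.

Define $x_{e,m}$ as the sum, over the bettors $(e,C)$ with $C\subseteq m$, of $\beta\sum_{B\subseteq m\setminus C}\Gamma^{|B|}t_B$. Call a bettor *relevant* if $C\subseteq A$, and define its gain at step $s$ as

$$\beta\sum_{B\subseteq A}\Gamma^{|B|}\,t_B\,\partial_Bz_s(A).$$

With $Y_e=\sum_sy_{s,e}$, the definition of the residual gives

$$\text{total profit}+\text{total gain of relevant bettors}=\sum_{e\in A}Y_e(A).\tag{1}$$

*Gain within a phase.* Fix a relevant bettor, and let $Z$ be the sum of $z_s$ over its current phase so far. We claim that its gain in this phase is at least

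$$\beta\,(\mathcal E(Z)-R).\tag{2}$$

Pad the phase to length $2^H$ with zeros, and regard the answers for unfinished intervals as exact. This does not change the gain. Fix $B$ and omit it from the notation. For siblings $I,I'$ of length $2^j$, with $I$ on the left,

$$2a_{j+1}\hat Z_IZ_{I'}\ \ge\ a_{j+1}Z_{I\cup I'}^2-a_j(Z_I^2+Z_{I'}^2)+\frac{Z_I^2+Z_{I'}^2}{2H}-8H(\hat Z_I-Z_I)^2 .$$

To see this, expand $Z_{I\cup I'}^2$, and use $a_j-a_{j+1}=1/H$, $a_{j+1}\le2$ and $4|xy|\le y^2/2H+8Hx^2$.

Sum over all sibling pairs. The first two terms telescope to $\partial_BZ(A)^2-2\sum_s\partial_Bz_s(A)^2$. Now multiply by $\Gamma^{|B|}$ and sum over $B\subseteq A$. By the accuracy of $\mathcal O_{w-1}$, for each $I$,

$$8H\sum_{B\subseteq A}\Gamma^{|B|}(\hat Z_{I,B}-Z_{I,B})^2\le\frac{8HP^22^w}{\Gamma}\sum_{B\subseteq A}\Gamma^{|B|}Z_{I,B}^2=\frac1{2H}\sum_{B\subseteq A}\Gamma^{|B|}Z_{I,B}^2 .$$

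So the third terms pay for the fourth. Since $C\subseteq A$, we have $\sum_s\mathcal E(z_s)\le L$, and (2) follows.

*Ending a phase.* After each update, the bettor forms the full profile $v$ of $Z$ and asks for $v$. It ends the phase if the answer is at least $T_*$. By Lemmas 3(b) and 4, we can choose $T_*=\lambda^{O(1)}$ so that this happens only when $\mathcal E(Z)\ge4R$.

By (2), a relevant bettor that has completed $k$ phases has total gain at least

$$N^{-w}\big(3(2^k-1)-2^k\big)=N^{-w}(2^{k+1}-3).$$

In particular, the relevant bettors together lose at most $1$. By Cauchy–Schwarz, the right side of (1) is at most $N\sqrt{2^HL}$. Profits are nonnegative, so no relevant bettor gains more than $1+N\sqrt{2^HL}$. Hence each completes fewer than $H$ phases.

*Bounding the drift.* We claim that for every relevant bettor $(e,C)$ and every interval $I$ of time, $\mathcal E(\sum_{s\in I}z_s)\lesssim1$. Use downward induction on $|C|$.

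At a step that does not end a phase, Lemmas 3(b) and 4 give

$$\mathcal E(Z)\lesssim T_*+\max_{\emptyset\ne B\subseteq A}\mathcal E(\partial_BZ).$$

Each $\partial_BZ$ is either zero or a sum over an interval for the relevant bettor $(e,C\cup B)$. So $\mathcal E(Z)\lesssim1$ by induction. The last step of a phase adds at most $\sqrt L$ to $\sqrt{\mathcal E(Z)}$. A sum over any interval is a signed sum of at most $2H$ initial segments of phases, which proves the claim.

Taking $C=\emptyset$ gives $|Y_e(A)|\lesssim1$. Moreover $Y_e(A)=0$ for all but $n$ elements $e\in A$. The theorem now follows from (1). $\square$

### 4.4 Reducing the Degree

The next procedure receives a homogeneous polynomial $c$ of degree $w$ that satisfies

$$F(\partial_Dc)\le1\quad\text{for all }D\subseteq U,\text{ including }D=\emptyset.\tag{3}$$

It has $H$ levels, whose state persists between calls. Each level has a forecaster, a *ledger* polynomial $g$ that is initially zero, and a collection of *saturated* sets that is initially empty. The parameters $T_j,L,\zeta,J,V$ are fixed in the proof of Theorem 7, and $\theta,\tau$ just after it.

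**Reduce**

Set $p=0$, and mark all monomials of $c$ as pending. For each level $\ell=1,\dots,H$:

1. **Forecast.**
   - (a) Let $f$ be the pending part of $c$ whose monomials contain no set saturated at this level.
   - (b) Give each monomial of $f$ an *anchor*. At level 1 this is any of its elements. At later levels it is an element of one of its subsets that is saturated at level $\ell-1$. Group by anchor to write $f=\sum_eX_ef^e$.
   - (c) Center each $f^e$ to obtain $h_e$. Put $r=\mathrm{res}(h)$, and compute the profile $v=\sum_C\hat d_C^{\,2}X_C$ of $r$. Let $v^{(j)}$ be its part of degree $j$.
2. **Repair.** For $1\le j<w$ and $|D|\le j$, ask for $\partial_Dv^{(j)}$. If some answer exceeds its threshold $T_j$, take the largest such $j$ and a corresponding $D$, and do the following.
   - (a) With $\kappa_C$ equal to $\hat d_C$ clipped to $[-1,1]$, make the update
   $$y_e=\zeta\sum_{C\supseteq D,\ |C|=j}\kappa_C\,X_C\,\partial_Ch_e .$$
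   - (b) If $D$ has now caused $J$ repairs at this level, saturate it.
   - (c) Return to step 1.
3. **Test.** Test $r$. On an alarm $\sigma$, do the following.
   - (a) Make the update $\sigma h$, and add $v$ to $g$.
   - (b) Ask for $\partial_Dg$ for every nonempty $D$, and saturate $D$ if the answer exceeds $1$.
   - (c) Return to step 1.
4. **Accept.** Add $f-r$ to $p$, remove the monomials of $f$ from those pending, and proceed to the next level.

Output $p$.

A monomial is left pending only if it contains a saturated set, so the anchors in step 1(b) exist.

**THEOREM 7.** *Suppose that all inputs satisfy (3). The parameters can be chosen so that the following hold for some $K=\lambda^{O(1)}$ that does not depend on $\theta$ or $\tau$.*

*(a) Each output $p$ has degree less than $w$, and $\mathcal E(c-p)\lesssim1+\tau^2$.*

*(b) For every $e\in U$, each polynomial $r$ submitted to a test has $\partial_er(A)^2\le K$. At each level, the sum of $\partial_er(A)^2$ over all alarms is at most $K$.*

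*(c) Each level makes $(N\lambda)^{O(1)}$ updates in total.*

PROOF. We record three facts about step 1. The polynomial $f$ inherits (3). The degree-$w$ part of $r$ is $f$, so $v^{(w)}=\sum_mf_m^2X_m$ and $\partial_Dv^{(w)}(A)\le1$ for all $D$. By Lemma 5,

$$\mathcal E(h_e)\lesssim F(f^e)\le\partial_ev^{(w)}(A)\le1,\qquad\sum_{e\in A}\mathcal E(h_e)\lesssim F(f)\le1.\tag{4}$$

*Repairs have nonnegative profit.* Put

$$r_C=\sum_e\sum_{m\supseteq C}h_{e,m}(X_e-x_{e,m})X_{m\setminus C}.$$

The family $(X_C\partial_Ch_e)_e$ has residual $X_Cr_C$. Differentiating $r$ gives

$$\partial_Cr=r_C+\sum_{e\in C}\partial_{C\setminus\{e\}}h_e.\tag{5}$$

If $D\not\subseteq A$, the repair has profit zero. Suppose that $D\subseteq A$. Define vectors $a=(\hat d_C)$, $b=(r_C(A))$ and $\kappa=(\kappa_C)$, indexed by the sets $C$ of size $j$ with $D\subseteq C\subseteq A$. The profit is $\zeta\langle\kappa,b\rangle$.

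We choose $1=T_w\le T_{w-1}\le\dots\le T_1$ in this order. Since $j$ is maximal, Lemma 3(c) gives $v^{(i)}(A)\lesssim T_{j+1}$ for every $i>j$. Lemma 4, together with (4) and (5), then gives

$$|a-b|_2^2\lesssim T_{j+1}.$$

On the other hand, Lemma 3(b) gives $|a|_2^2=\partial_Dv^{(j)}(A)\gtrsim T_j$.

Let $G=\langle\kappa,a\rangle$. By the definition of clipping, $G\ge|\kappa|_2^2$, and $G\ge|a|_2$ whenever $|a|_2\ge1$. Therefore

$$\langle\kappa,b\rangle\ge G-\sqrt G\,|a-b|_2\ge1$$

if $T_j$ is a sufficiently large $\lambda^{O(1)}$ multiple of $T_{j+1}^2$. All the $T_j$ are then $\lambda^{O(1)}$, and a repair with $D\subseteq A$ has profit at least $\zeta$.

*Tested polynomials have small derivatives.* When step 3 is reached, no answer in step 2 exceeds its threshold. By Lemma 3(c) and the bound on $v^{(w)}$, we have $\partial_Dv(A)\lesssim1$ for every $D\subseteq U$. Lemma 4 gives

$$\|r\|^2\lesssim v(A)\lesssim1,\qquad\partial_er(A)^2\lesssim\partial_ev(A)\lesssim1.\tag{6}$$

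*The ledger stays small.* Every monomial of $v$ is a subset of a monomial of $f$. So once $D$ is saturated, $\partial_Dg$ never changes, and $D$ causes no more repairs.

We show that $\partial_Dg(A)\lesssim1$ for all nonempty $D$, by downward induction on $|D|$. Consider the last alarm that changed $\partial_Dg$. Just before it, $D$ was not saturated, so either $g=0$ or the latest answer for $\partial_Dg$ was at most $1$. Lemma 3(b) and the induction hypothesis give $\partial_Dg(A)\lesssim1$ at that moment. The alarm then adds $\partial_Dv(A)\lesssim1$.

With (6), this proves (b). With (4), it shows that $\sum\mathcal E(h_e)\lesssim1$ for every $e\in U$, where the sum is over the alarms of one level. Let $L$ be one more than this bound. Let $Q=\lambda^{O(1)}$ be the resulting factor in Theorem 6, so that the total profit is at most $Q(1+n)\le2QN$ whenever that theorem applies.

*Theorem 6 applies.* The quantity $\mathcal E(X_C\partial_Ch_e)$ is at most $2^w\mathcal E(h_e)$ if $C\subseteq A$, and is zero otherwise. So each repair satisfies

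$$\mathcal E(y_e)\lesssim\zeta^2N^{2w}\,\mathcal E(h_e).\tag{7}$$

Set $J=\lceil3QN/\zeta\rceil$. A level makes at most $N^wJ$ repairs. By (4) and (7), their total contribution to $\sum_s\mathcal E(y_{s,e})$ is $\lesssim Q\zeta N^{3w+1}$. Choose $\zeta=\lambda^{-O(1)}N^{-3w-1}$ so that this contribution is at most $1$.

Alarms have profit at least $V\ge1$, because tests are faithful. So the hypotheses of Theorem 6 hold while there are at most $2^H$ updates. During that time there are at most $2QN$ alarms and $N^wJ$ repairs, which together are fewer than $2^H$. The limit is therefore never reached, and (c) follows.

Also, $J\zeta>2QN$. So no subset of $A$ is ever saturated in step 2(b).

*The levels empty out.* Let $n_\ell$ be the number of elements that have anchored a monomial inside $A$ at level $\ell$. For any other $e\in A$, we have $F(f^e)=0$ at that level, so $\mathcal E(y_{s,e})=0$ by (4) and (7). Theorem 6 therefore bounds the number of alarms at level $\ell$ by $Q(1+n_\ell)/V$.

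Let $k_\ell$ be the number of subsets of $A$ saturated at level $\ell$. Each was saturated in step 3(b), so it has $\partial_Dg(A)\gtrsim1$ by Lemma 3(b). Using (6),

$$k_\ell\lesssim\sum_{D\subseteq A}\partial_Dg(A)\le2^wg(A)\lesssim Q(1+n_\ell)/V .$$

None of the implicit factors depends on $V$. Choose $V=\lambda^{O(1)}$ so that $wk_\ell\le(1+n_\ell)/4$.

The choice of anchors gives $n_{\ell+1}\le wk_\ell$, and $n_1\le N$. Hence $wk_H\le N4^{-H}+1/3<1$. So no monomial inside $A$ is pending after level $H$.

It follows that, on the monomials inside $A$, the polynomial $c-p$ equals the sum of the $H$ accepted residuals. Each has $|r(A)|\le V+2\tau$ and $\|r\|\lesssim1$. Each $f-r$ has degree less than $w$. This proves (a). $\square$

We now fix

$$\epsilon_0=\epsilon/H^2,\qquad\theta=\frac{\epsilon_0}{8H\sqrt K},\qquad\tau=\frac{2H}{\theta}.$$

Then $\tau=\lambda^{O(1)}$, so Theorem 7(a) reads $\mathcal E(c-p)\lesssim1$.

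### 4.5 Finding the Scale

The mechanism does not know $\|q\|$, so it tries many scales. It must enforce (3) at all of them, including the wrong ones.

Let $c$ be the degree-$w$ part of the query $q$. The scales are the numbers $t=2^j|q_m|$ with $m\ne\emptyset$, $q_m\neq0$ and $|j|\le H$. The parameters $\eta=\lambda^{-O(1)}$ and $P_1,P_2=\lambda^{O(1)}$ are fixed in the proof below.

**Answer**

1. For each scale $t$:
   - (a) Let $c'=c/t$ and $v=\sum_m(c'_m)^2X_m$. Ask for $\partial_Dv$ for all nonempty $D$. If some answer exceeds $\eta$, delete the monomials containing that $D$ from $c'$ and $v$, and ask again.
   - (b) Set $u=N$, and repeat the following $H$ times. Let $p=\mathrm{Reduce}(v/\sqrt u)$. Let $\hat v$ be the answer for $\sqrt u\,p$. Set $u=\max(1,\hat v+P_1\sqrt u)$.
   - (c) Let $p=\mathrm{Reduce}(c'/\sqrt u)$. Ask for $q'=q-c+t\sqrt u\,p$. Let $I_t$ be the interval of radius $P_2t$ around the answer.
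2. Put $I_0=\{q_\emptyset\}$. Intersect the intervals $I_t$ in decreasing order of $t$, stopping before the intersection would become empty. Output the midpoint.

**THEOREM 8.** *Every call to Reduce satisfies (3), and the output is within $\lambda^{O(1)}\|q\|$ of $q(A)$.*

PROOF. Each pass through step 1(a) but the last deletes a monomial, so that step ends. By Lemma 3(c), we can choose $\eta$ so that afterwards $\partial_Dv(A)\le1$ for all nonempty $D$. In particular, all coefficients of $v$ are at most $1$, and $v(A)\le N$.

In step 1(b) we maintain $u\ge\max(1,v(A))$. Given this, $F(\partial_Dv)\le\partial_Dv(A)\le u$ for all $D$, so $v/\sqrt u$ satisfies (3). Lemma 3(a) gives $\|v\|\lesssim\sqrt u$, and Theorem 7 gives $\mathcal E(v-\sqrt u\,p)\lesssim u$. So $|\hat v-v(A)|\le P_1\sqrt u$ for a suitable $P_1$, and the invariant is preserved.

The new value of $u$ is at most $1+v(A)+u/2+2P_1^2$. After $H$ rounds, therefore, $u\lesssim1+v(A)$. Since $F(\partial_Dc')=\partial_Dv(A)\le u$, the call in step 1(c) also satisfies (3).

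Call a scale *valid* if $t\ge\Lambda\|q\|$, where $\Lambda=\lambda^{O(1)}$ is sufficiently large. Since $F(c)\le\|q\|^2$, at a valid scale $\partial_Dv(A)\le v(A)\le\Lambda^{-2}$ for all $D\subseteq A$. By Lemma 3(b), no such $D$ triggers a deletion. So $c'$ agrees with $c/t$ on the monomials inside $A$, and $u\lesssim1$.

Theorem 7 now gives $\mathcal E(q-q')\lesssim t^2$. Hence $|q'(A)-q(A)|\lesssim t$ and $\|q'\|\lesssim t$. For a suitable $P_2$, every valid interval contains $q(A)$. The valid intervals come first in step 2, so the output lies in all of them.

It remains to find a small valid scale. Let $q_*$ be the largest $|q_m|$ over nonempty $m\subseteq A$, or zero if there are none. Möbius inversion gives

$$q_m=\sum_{m\subseteq B\subseteq A}(-1)^{|B\setminus m|}\partial_Bq(A)\qquad(m\subseteq A).$$

Together with the definition of $\|q\|$, this yields $N^{-w}q_*\le\|q\|\le N^{2w}q_*$.

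If $\|q\|>0$, some scale lies in $[\Lambda\|q\|,2\Lambda\|q\|]$, and the error is at most $4P_2\Lambda\|q\|$. If $\|q\|=0$, then $q(A)=q_\emptyset$ and every interval contains this value, so the output is exact. $\square$

We take $\mathcal O_w$ to be Answer. This completes the induction on the degree.

### 4.6 Privacy and Running Time

PROOF OF THEOREM 1. While the tests are faithful, each query to $\mathcal O_j$ causes $(N\lambda)^{O(1)}$ operations, tests and queries to $\mathcal O_{j-1}$, by Theorem 7(c). So each of the analyst's queries takes time $(N\lambda)^{O(1)}$ in all. We make the mechanism halt if it exceeds this bound or meets an undefined step. Neither happens while the tests are faithful.

Every run then has at most $2^H$ tests. By Lemma 2, all are faithful except with probability $3\cdot2^He^{-2H}\le\delta/2$. Accuracy follows from Theorem 8.

For privacy, fix a deterministic analyst and adjacent data sets $A,A'$ differing in $e$. Either may be the larger. The whole interaction is a function of the sequence of test outcomes. The log-likelihood ratio of that sequence is the sum of the quantities $Z$ of Lemma 2.

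Run the mechanism on $A$. Divide the tests into $wH\le H^2$ groups according to their degree and level, and put $\mu=2H/\epsilon_0$. By Theorem 7(b), every test up to and including the first unfaithful one satisfies $\mu|\xi|\le\mu\theta\sqrt K=1/4$. By Lemma 2, for each group the process

$$\exp\Big(\mu\sum Z-3\mu^2\sum\xi^2\sigma^2\Big),$$

stopped after the first unfaithful test, is a supermartingale. Its final value exceeds $e^H$ with probability at most $e^{-H}$.

Suppose that this happens for no group and that all tests are faithful. By Theorem 7(b), each group has $\sum\xi^2\sigma^2\le\theta^2K$, and hence

$$\sum Z\le3\mu\theta^2K+H/\mu\le\epsilon_0 .$$

So the total log-likelihood ratio is at most $\epsilon$, except with probability $\delta/2+H^2e^{-H}\le\delta$ under $A$. This implies $\Pr_A[S]\le e^\epsilon\Pr_{A'}[S]+\delta$ for every $S$. $\square$

## 5. EVALUATION

We evaluate the guarantee analytically. Here $\tilde O$ hides the factor in Theorem 1.

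### 5.1 Covariances, Gram Matrices and Counts

Suppose that each user gives each item at most one score. Fix items $i\ne j$, and let $W=\mathrm{Wgt}_{ij}(A)$ be their number of co-raters. Each co-rater contributes three equal derivatives, one for each rating and one for the pair. Therefore

$$\|\mathrm{Cov}_{ij}\|^2=3\sum_u\rho_{ui}(A)^2\rho_{uj}(A)^2\le3W,\qquad\|\mathrm{Wgt}_{ij}\|^2=3W .$$

The diagonal entries are linear queries on such data and obey the same bounds. The calculation also applies with users and items exchanged.

**COROLLARY 9.** *On such data, under per-rating $(\epsilon,\delta)$-privacy and in polynomial time, one can release all of $\mathrm{Cov}$, $\mathrm{Wgt}$ and $\mathrm{Gram}$ so that, with probability $1-\delta$, each entry with $W$ contributing terms has error $\tilde O(\sqrt W)$.*

For $W\ge1$, the ratio $\mathrm{Cov}_{ij}/\mathrm{Wgt}_{ij}$ used by neighborhood methods is then recovered to within $\tilde O(1/\sqrt W)$, after clipping to $[-1,1]$. No user is discounted.

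For comparison, suppose that there are $n$ users and $n$ items, and that each user rates somewhat more than $\sqrt n$ items. The Gaussian mechanism adds noise of order at least $n^{1/4}$ to each unweighted entry. Corollary 9 is informative for every pair whose support exceeds a polylogarithmic threshold.

Theorem 1 also applies to neighborhood scores, and to subgraph and join counts of constant size under edge or tuple privacy. For any query with nonnegative coefficients, Lemma 3(a) bounds the error by

$$\tilde O\big(\sqrt{q(A)\,\Delta}\big),\qquad\Delta=\max_{e\in A}\partial_eq(A).$$

This is at most $\alpha q(A)+\tilde O(\Delta/\alpha)$ for every $\alpha>0$. Up to the polylogarithmic factor, it extends PREM's accuracy guarantee to adaptive queries of any constant degree, although we release answers and not synthetic data.

### 5.2 The Square Root Is Necessary

The following is the reconstruction attack of [3, 7], applied to co-rating counts.

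**THEOREM 10.** *Let $t$ be a power of two. Suppose that a $(1,0.1)$-differentially private mechanism, on every data set with $t$ users and $t+1$ items, releases all of $\mathrm{Wgt}$ to within $E$ with probability at least $0.9$. Then $E\ge\sqrt t/17$, although every count is at most $t$.*

PROOF. Let $\Phi$ be a $t\times t$ Hadamard matrix whose first row is all ones. User $u$ rates item $j\in\{1,\dots,t\}$ exactly when $\Phi_{ju}=1$. User $u$ rates item $0$ exactly when $x_u=1$, where $x$ is uniform in $\{0,1\}^t$.

Then $(\Phi x)_j=2\mathrm{Wgt}_{0j}-\mathrm{Wgt}_{01}$. An accurate release determines $\Phi x$ to within $3E$ in each coordinate, and hence determines $x$ to squared Euclidean error at most $9E^2$. Rounding gets at most $36E^2$ bits wrong.

Privacy forces each bit to be guessed wrongly with probability at least $0.9/(1+\exp(1))>0.24$. Therefore $0.24t\le36E^2+0.1t$. $\square$

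## 6. CONCLUSIONS AND FUTURE WORK

Under per-rating $(\epsilon,\delta)$-privacy, polynomial statistics of constant degree can be released in polynomial time at a cost within polylogarithmic factors of their sampling error. The covariance and Gram matrices, which behave very differently under independent noise, admit the same entrywise guarantee.

We have not determined the best dependence on $\epsilon$, on $w$, or on the logarithms. It would also be useful to know whether the mechanism can run in time close to the number of observed ratings, and whether it can produce a single synthetic data set with the same guarantee.
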